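# Minimax Kernel Hypothesis Testing on Sets of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-valued data can be modelled as samples from latent distributions, which are themselves drawn from a meta-distribution. We determine how far apart two meta-distributions must be, in maximum mean discrepancy, before they can be distinguished from $N$ sets of arbitrary prescribed sizes $n_1,\dots,n_N$. The kernel may be any continuous kernel on distributions over a finite alphabet. It may also be any scale mixture of Gaussian kernels on mean embeddings, under a mild regularity condition on the first-level kernel. One formula gives the answer, up to a constant factor in the set sizes and a factor of order $\sqrt{\log N}$ that cannot be removed in general. It compares the largest discrepancy invisible in sets of fewer than $r$ points with an effective number of sets, $\sum_{i:n_i\ge r}e^{-r^2/n_i}$. A product formula does the same for independence testing, with a factor of order $\log^2N$. The tests are valid in finite samples and give each set a separate weight for each range of polynomial degrees. With Gaussian kernels and power-law sizes of bounded average, the two-sample test attains the rate $N^{-1/2}$ of fully observed distributions, while weighting sets in proportion to their size can lose a polynomial factor.

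## 1 Introduction

Many samples consist of sets, such as the measurements on a patient or the words in a document, and these sets rarely have the same size. Bellot and van der Schaar [1] proposed to view each set as a sample from its own latent distribution and to run kernel two-sample and independence tests on those distributions. They showed that empirical distributions can replace the latent ones when every set grows fast enough. They also argued that sets should be weighted in proportion to their size.

Their asymptotic regime removes the irregularity that motivates the problem. If a registry holds many short records and a few long ones, we would like to know which differences can be detected and how the records should be combined.

This paper answers both questions with two quantities. The first depends only on the kernel. The *moment gap* $\Delta(r)$ is the largest maximum mean discrepancy (MMD) between meta-distributions that give the same law to sets of fewer than $r$ points. The second depends only on the sizes. The *effective number of sets at degree* $r$ is $\mathcal N(r)=\sum_{i:n_i\ge r}e^{-r^2/n_i}$. For the two classes of kernels in Section 2.1, the smallest detectable MMD is

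$$\sup_{r\ge1}\frac{\Delta(r)}{\sqrt{1+\mathcal N(r)}},$$

up to a constant factor in the set sizes and a factor of order $\sqrt{\log N}$. Thus a set of $n$ points counts as one full observation for features of degree up to about $\sqrt n$. Beyond that degree its value falls off like a Gaussian.

We make three contributions.

1. We prove this formula for every profile of set sizes, with constants that are uniform over the second-level kernel, and we prove its analogue for independence.
2. We construct tests that attain these bounds and control the Type I error in finite samples. The weights of the two-sample test do not depend on the second-level kernel.
3. For kernels whose moment gap decays polynomially, we derive rates without logarithmic gaps for equal sizes and, outside one boundary case each, for power-law sizes and for the best use of a sampling budget. We also show that size-proportional weights can be polynomially suboptimal.

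## 2 Background

Let $\mathcal P$ be the set of probability measures on a space $\mathcal X$. A sample with *profile* $\mathbf n=(n_1,\dots,n_N)$ from a meta-distribution $\mathcal M$ on $\mathcal P$ consists of independent sets

$$S_i=(x_{i,1},\dots,x_{i,n_i}),\qquad S_i\mid P_i\sim P_i^{\otimes n_i},\qquad P_i\sim\mathcal M .$$

The sizes are fixed. Random sizes independent of the $P_i$ are handled by conditioning. Nothing is assumed about $\mathcal M$.

### 2.1 Embeddings of Distributions

Let $K$ be a kernel on $\mathcal P$ with feature map $\Phi$ into a real Hilbert space. Put $\mu_{\mathcal M}=\int\Phi\,d\mathcal M$ and $\mathrm{MMD}(\mathcal M,\mathcal M')=\|\mu_{\mathcal M}-\mu_{\mathcal M'}\|$. We work under either of two conditions.

**(F) Arbitrary kernels on a finite alphabet.** The space $\mathcal X$ has $D\ge2$ points and $K$ is continuous.

**(R) Radial kernels on mean embeddings.** The space $\mathcal X$ is compact metric, $k$ is a nonconstant kernel on $\mathcal X$, and the centred Gaussian process with covariance $k$ has continuous paths. With $\mu_P=\int k(x,\cdot)\,dP(x)$,

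$$\|\Phi(P)-\Phi(Q)\|^2=2\int_0^\infty\Big(1-e^{-t^2\|\mu_P-\mu_Q\|^2/2}\Big)\,d\Lambda(t)\tag{1}$$

for a measure $\Lambda$ with $\int\min(1,t^2)\,d\Lambda<\infty$.

The condition on $k$ holds for every nonconstant Hölder continuous kernel on a compact subset of $\mathbb R^d$. By Schoenberg's theorem [2], (1) covers every continuous radial kernel that is positive definite in all dimensions. Examples are the Gaussian kernel used in [1] and the Laplace, Matérn and inverse multiquadric kernels. It also covers the energy distance.

**The moment gap.** For integers $r\ge1$, define

$$\Delta(r)=\sup\Big\{\mathrm{MMD}(\mathcal M,\mathcal M'):\int P^{\otimes(r-1)}\,d\mathcal M=\int P^{\otimes(r-1)}\,d\mathcal M'\Big\}.$$

There is no constraint when $r=1$. The sequence is nonincreasing, and it tends to zero under (F) or (R) by Lemma 3.

**The effective number of sets.** For real $x>0$, define

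$$u_n(x)=\mathbf 1\{n\ge x\}\,e^{-x^2/n},\qquad \mathcal N_{\mathbf n}(x)=\sum_{i=1}^Nu_{n_i}(x).$$

### 2.2 Hypothesis Testing with Kernels

Fix $\alpha\in(0,1/2)$. A test *achieves separation* $\varepsilon$ if its Type I error is at most $\alpha$ under every null, and its Type II error is at most $\alpha$ under every alternative with discrepancy at least $\varepsilon$. The *minimax separation* is the infimum of such $\varepsilon$ over all tests. If the latent distributions were observed, the standard kernel tests [3, 4] would achieve separation of order $N^{-1/2}$. We call this the oracle rate.

Unless stated otherwise, constants depend only on $\alpha$ and on $D$ under (F), or on $\alpha$ and $k$ under (R). They do not depend on the second-level kernel or the sizes.

### 2.3 Related work

**Two-stage sampling.** The closest work is [1], whose proof needs set sizes to grow faster than $N^2$. Sufficient set sizes for distribution regression are given in [5, 6]. These analyses substitute empirical distributions for latent ones. They do not determine what an arbitrary test can do with a given profile.

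**Binomial mixtures.** For binary observations and a common size $n$, Tian, Kong and Valiant [7] and Vinayak et al. [8] estimate the mixing law in Wasserstein distance. They obtain the rates $1/n$ and $1/\sqrt{n\log N}$ in different ranges of $n$, and the same two scales appear in Corollary 1. Kania, Wasserman and Balakrishnan [9] study minimax goodness-of-fit tests for binomial mixtures. The choice of record lengths for estimating a scalar mixing law under a budget is studied in [10]. We know of no earlier characterization that covers arbitrary profiles for a general class of kernels.

**Techniques.** Pairing polynomial approximation with moment matching is a standard method in functional estimation [11, 12, 13]. Polyanskiy and Wu [14] explain it by duality for scalar functionals. Our telescoping over degrees follows multilevel Monte Carlo [15]. The proof of Lemma 1 uses the growth bound for polynomials on a simplex due to Lundin and Baran [16], which we rederive. Lemma 2 extends the Newman–Rivlin approximation of $x^n$ in degree about $\sqrt n$ [17].

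## 3 Hypothesis Tests on Sets

A *polynomial of degree at most* $d$ on $\mathcal P$ is a map $F(P)=\int h\,dP^{\otimes d}$, where $h$ is bounded, symmetric and Hilbert-valued. For a set of size $n\ge d$, let $U_nF$ be the average of $h$ over its subsets of $d$ points. This is the unique symmetric unbiased estimator of $F(P)$.

Lemma 3 constructs an integer constant $A$ and polynomials $\Phi_r$ of degree at most $A(r-1)$ such that $\sup_P\|\Phi(P)-\Phi_r(P)\|\le C\Delta(r)$.

**Algorithm.** We estimate $\mu_{\mathcal M}$ as follows.

1. For $j\ge0$, form the block of integers $r\ge1$ with $2^j\le\mathcal N_{\mathbf n}(4Ar)<2^{j+1}$. Discard empty blocks and write the others as $\{r_j,\dots,s_j\}$. Put $F_j=\Phi_{s_j+1}-\Phi_{r_j}$.
2. In block $j$, give set $i$ the weight $w_{ij}=u_{n_i}(4As_j)/\mathcal N_{\mathbf n}(4As_j)$.
3. Omitting terms of weight zero, return
$$\hat\mu=\Phi_1+\sum_{i=1}^N\Psi_i,\qquad \Psi_i=\sum_jw_{ij}\,U_{n_i}F_j(S_i).\tag{2}$$

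### 3.1 The two sample problem

We observe independent samples from $\mathcal M$ and $\mathcal M'$, with profiles $\mathbf n=(n_1,\dots,n_N)$ and $\mathbf m=(m_1,\dots,m_M)$. The hypotheses are

$$\mathcal H_0:\mathcal M=\mathcal M'\qquad\text{and}\qquad\mathcal H_1:\mathrm{MMD}(\mathcal M,\mathcal M')\ge\varepsilon .$$

Let $\varepsilon^*$ be the minimax separation. With $\mathcal N=\min(\mathcal N_{\mathbf n},\mathcal N_{\mathbf m})$ and $a>0$, put

$$\rho_a^2=\sup_{r\ge1}\frac{\Delta(r)^2}{1+\mathcal N(ar)},\qquad \bar\rho_a^{\,2}=\sum_{r\ge1}\frac{\Delta(r)^2-\Delta(r+1)^2}{1+\mathcal N(ar)}.$$

Both are nondecreasing in $a$.

**Theorem 1 (Minimax separation for every profile).** *Under (F) or (R), there are constants $c,C>0$ such that, for all profiles $\mathbf n$ and $\mathbf m$,*

$$c\,\rho_c\ \le\ \varepsilon^*\ \le\ C\bar\rho_C\ \le\ C\rho_C\sqrt{1+\log(1+\min(N,M))}.$$

*The upper bound is achieved by rejecting when $\|\hat\mu-\hat\mu'\|$ exceeds a constant multiple of $\bar\rho_{4A}$.*

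*Proof.* The proofs of this and all later statements are in the Appendix.

Replacing $\rho_C$ by $\rho_c$ costs at most a constant factor in the set sizes, because $u_{\kappa n}(Cr)\ge u_n(cr)$ for $\kappa\ge(C/c)^2$. If $\Delta(2r)/\Delta(r)$ is bounded away from zero, then $\rho_c$ and $\rho_C$ already have the same order. The logarithm disappears in the examples of Section 4, but it is needed in general.

**Proposition 1 (The logarithm is necessary).** *There is a continuous kernel on distributions over two points such that, for $n_i=m_i=\lceil N/i\rceil$, $i\le N$, we have $\varepsilon^*\asymp\sqrt{(\log N)/N}$ and $\rho_a\asymp N^{-1/2}$ for each fixed $a$.*

### 3.2 The independence problem

Now the pairs $(P_i,Q_i)$, $i\le N$, are drawn independently from a joint meta-distribution. Given a pair, we observe independent sets of sizes $n_i$ and $m_i$ from its two members. The null hypothesis is that $P$ and $Q$ are independent.

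For kernels $K,L$ with feature maps $\Phi,\Phi'$, the discrepancy is the Hilbert–Schmidt norm of $\mathrm{Cov}(\Phi(P),\Phi'(Q))$, the square root of the HSIC [4]. Let $\varepsilon^*_{\rm ind}$ be the minimax separation, and put

$$\rho^{\rm ind}_a=\sup_{r,s\ge1}\frac{\Delta_K(r)\,\Delta_L(s)}{\sqrt{1+\sum_iu_{n_i}(ar)\,u_{m_i}(as)}}.$$

**Theorem 2 (Minimax separation for independence).** *Let each of $K$ and $L$ satisfy (F) or (R). There are constants $c,C>0$ such that, for all paired profiles,*

$$c\,\rho^{\rm ind}_c\ \le\ \varepsilon^*_{\rm ind}\ \le\ C\rho_C^{\rm ind}\log^2(2N).$$

The formula depends on how the sizes are paired, and not only on the two marginal profiles.

### 3.3 Practical remarks

- **Weights.** In the block that ends at $s_j$, all sets much larger than $s_j^2$ receive almost equal weight. Their noise is dominated by variation between latent distributions, which more points cannot reduce. Large sets are useful because they also contribute to blocks of higher degree.
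- **Choice of kernel.** The blocks and weights in (2) depend only on the sizes and on $A$. The same weights therefore serve every second-level kernel and bandwidth.
- **Calibration.** The threshold in Theorem 1 is conservative. When the two profiles coincide, it can be replaced by randomization. Any two profiles can be made to coincide by sorting, pairing and discarding surplus data. The guarantee then refers to the reduced profile.

**Proposition 2 (Calibration by swapping).** *Assume (F) or (R) and $\mathbf n=\mathbf m$. Let $T_0=\|\sum_i(\Psi_i-\Psi_i')\|$. For $1\le b\le\lceil1/\alpha\rceil$, let $T_b=\|\sum_i\xi_{bi}(\Psi_i-\Psi_i')\|$, where the $\xi_{bi}$ are independent uniform signs. The test that rejects when $T_0>\max_{b\ge1}T_b$ has level at most $\alpha$ and achieves separation $C\bar\rho_C$.*

## 4 Examples of Kernels and Profiles

In this section, implied constants may also depend on the kernel and on the exponents $\nu,\beta$. Say that a kernel has *order* $\nu>0$ if it satisfies (F) or (R) and $\Delta(r)\asymp r^{-\nu}$.

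**Proposition 3 (Moment gaps of radial kernels).** *Under (R), if $\Lambda(t,\infty)\lesssim t^{-2\nu}$ for $t\ge1$, then $\Delta(r)\lesssim r^{-\nu}$. The same holds with both inequalities reversed.*

So the Matérn kernel of smoothness $\nu$ has order $\nu$, and the Laplace kernel and energy distance have order $1/2$. For Gaussian and inverse multiquadric kernels, $\Delta$ decays faster than every power. Under (F), the Bhattacharyya kernel $\sum_x\sqrt{p_xq_x}$ has order $1$ (Appendix B).

**Corollary 1 (Equal sizes).** *For a kernel of order $\nu$ and $N\ge2$ sets of size $n$ in each sample,*

$$\varepsilon^*\asymp N^{-1/2}+\{n\min(n,\log N)\}^{-\nu/2}.$$

*In particular, the oracle rate is attainable if and only if $n\gtrsim N^{1/\nu}/\log N$.*

For the Laplace kernel, which is Lipschitz, the threshold is $N^2/\log N$. The growth required by the proof in [1] is therefore nearly necessary under a Lipschitz assumption alone.

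**Corollary 2 (Power-law sizes).** *Let $n_i=m_i=\lceil(N/i)^{1/\beta}\rceil$ for $i\le N$, with $\beta>0$. For a kernel of order $\nu\ne\beta$,*

$$\varepsilon^*\asymp N^{-\frac12\min(1,\,\nu/\beta)}.$$

*Under (R) with a Gaussian or inverse multiquadric kernel, $\varepsilon^*\asymp N^{-1/2}$ for every $\beta$.*

For $\beta>1$ the average set size is bounded. So the oracle rate does not require a typical set to grow.

**Corollary 3 (A fixed budget).** *For a kernel of order $\nu\ne1$, the smallest $\varepsilon^*$ over profiles with at most $B$ observations per sample has order $B^{-\min(1,\nu)/2}$. Equal sizes give at best $B^{-\nu/(2\nu+2)}$, up to logarithmic factors.*

Finally, consider the statistic of [1]. With empirical distributions $\hat P_i,\hat Q_i$ and matching profiles, it is the square of $\|\sum_iw_i\{\Phi(\hat P_i)-\Phi(\hat Q_i)\}\|$, where $w_i=n_i/\sum_ln_l$.

**Proposition 4 (Size-proportional weights).** *Assume (R) with a Gaussian kernel, and take the profile of Corollary 2 with $1<\beta<2$. Let $\varepsilon_N=o(N^{1/\beta-1})$. There are alternatives with MMD equal to $\varepsilon_N$ against which every level-$\alpha$ test that compares this statistic with a deterministic threshold has power at most $\alpha+o(1)$.*

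For example, at $\beta=1.1$ such a test needs separation at least of order $N^{-1/11}$, whereas (2) achieves $N^{-1/2}$.

## 5 Conclusions

For the kernels considered here, the moment gap and the effective number of sets determine the difficulty of testing, up to the stated factors. They also prescribe how to weight irregular sets.

Three limits remain. The sizes must not depend on the latent distributions. Non-radial kernels on infinite sample spaces are not covered. For rapidly decaying moment gaps, a constant factor in the sizes can change the order of the separation, so the theorems locate the required sizes more precisely than the rate.

# Appendix

The appendix has two parts.

- Section A proves three lemmas, the two theorems and Proposition 2.
- Section B proves the statements about particular kernels and profiles.

## A Proofs

### A.1 Background

For a signed measure $\sigma$, let $\|\sigma\|$ be the total mass of $|\sigma|$. For $\sigma$ on $\mathcal P$, write $\sigma^{(n)}=\int P^{\otimes n}d\sigma$. Call $\sigma$ *$r$-null* if it annihilates all polynomials of degree less than $r$, including constants. The Jordan decomposition gives

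$$\Big\|\int\Phi\,d\sigma\Big\|\le\tfrac12\|\sigma\|\,\Delta(r)\qquad\text{for $r$-null }\sigma.\tag{3}$$

Under (F), let $\mathcal X_0=\mathcal X$. Under (R), let $\mathcal X_0=\{x_+,x_-\}$, where $k(x_+,\cdot)\ne k(x_-,\cdot)$. Let $\Delta_0\le\Delta$ be the moment gap restricted to distributions supported on $\mathcal X_0$. For $\sigma$ carried by such distributions, (3) holds with $\Delta_0$.

We use two facts about the unit sphere of $\mathbb R^D$ [18, Chapters 2 and 10]. For $D=2$ they are the classical theorems of de la Vallée Poussin and Jackson. Let $E_m(f)$ be the uniform distance from $f$ to the polynomials of degree at most $m$, where $m\ge1$. Let $\mathcal L$ be the Laplace–Beltrami operator.

- **(S1)** There are linear operators $V_m$ on continuous functions, of norm at most $C_D$, that commute with orthogonal maps, fix polynomials of degree at most $m$, and take values in polynomials of degree at most $2m$.
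- **(S2)** For smooth $f$, $E_m(f)\le C_Dm^{-2}\|\mathcal Lf\|_\infty$.

The map $v\mapsto v^2=(v_x^2)_x$ sends the sphere onto the simplex. Under it, polynomials of degree at most $d$ on the simplex correspond to polynomials of degree at most $2d$ on the sphere that are even in every coordinate.

### A.2 Three lemmas

The first two lemmas bound, from both sides, how much a set of size $n$ reveals about a given degree.

**Lemma 1 (Cost of estimating a bounded polynomial).** *Let $n\ge d$.*

*(i) If $\mathcal X$ has $D$ points, $F$ has degree at most $d$ and $\sup_P\|F(P)\|\le1$, then $\mathbb E_P\|U_nF\|^2\le2^{D-1}e^{6d^2/n}$ for every $P$.*

*(ii) On any $\mathcal X$, let $F(P)=f(\int g\,dP)$, where $g$ takes values in $[-1,1]$ and $f$ is a complex polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$. Then $\mathbb E_P|U_nF|^2\le2e^{6d^2/n}$.*

*Proof.* (i) Extend $F$ to complex vectors $z$ with $\sum_xz_x=1$, with values in the complexified Hilbert space. We first show that

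$$\|F(z)\|\le e^{d\eta},\qquad\text{where }\eta\ge0\text{ and }\cosh\eta=\sum_x|z_x|.\tag{4}$$

Write $z=v^2$ with $v=a+ib$. Since $\sum v_x^2=1$, we have $a\perp b$ and $|a|^2-|b|^2=1$. Also $|a|^2+|b|^2=\cosh\eta$. Hence $v=e_1\cos\theta+e_2\sin\theta$ at $\theta=i\eta/2$, for some real orthonormal $e_1,e_2$. The map $\theta\mapsto F((e_1\cos\theta+e_2\sin\theta)^2)$ is a trigonometric polynomial of degree at most $2d$, bounded by $1$ on the real line. The maximum principle bounds it by $e^{2d|\operatorname{Im}\theta|}$, which gives (4).

Fix $P=(p_x)$. For $\zeta$ of total mass zero, expand $F(P+\zeta)=\sum_{l=0}^d\int f_l\,d\zeta^{\otimes l}$, where $f_l$ is symmetric and has $P$-mean zero in each argument. The Hoeffding decomposition of $U_nF$ has the same kernels $f_l$. Since $\binom nl^{-1}\le(l/n)^l\le l!(e/n)^l$,

$$\mathbb E_P\|U_nF\|^2=\sum_l\binom nl^{-1}\|f_l\|^2_{L^2(P^{\otimes l})}\le\sum_l l!\,(e/n)^l\,\|f_l\|^2_{L^2(P^{\otimes l})}.\tag{5}$$

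Let $Z$ be a standard circular complex Gaussian vector in the space $\{z\in\mathbb C^{\operatorname{supp}P}:\sum\sqrt{p_x}z_x=0\}$, and put $\zeta_x=\sqrt{ep_x/n}\,Z_x$. Homogeneous polynomials in $Z$ of different degrees are orthogonal. A symmetric $l$-tensor evaluated at $Z$ has second moment $l!$ times its squared norm. So the right side of (5) equals $\mathbb E\|F(P+\zeta)\|^2$.

Summing over the support of $P$ and using $\sum\zeta_x=0$,

$$\sum_x|p_x+\zeta_x|\le\sum_x\frac{|p_x+\zeta_x|^2+p_x^2}{2p_x}=1+\frac{e\|Z\|^2}{2n}.$$

As $\cosh\eta\ge1+\eta^2/2$, the exponent in (4) satisfies $\eta\le\sqrt{e/n}\,\|Z\|$. Therefore $2d\eta\le\|Z\|^2/2+2ed^2/n$. The claim follows from $\mathbb Ee^{\|Z\|^2/2}\le2^{D-1}$ and $2e<6$.

(ii) Replace each observation $x$ by an independent random sign with mean $g(x)$, and apply (i) with $D=2$. The conditional expectation of the resulting estimator, given the observations, is $U_nF$. Jensen's inequality concludes. ∎

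**Lemma 2 (High degrees are hidden from small sets).** *If $\mathcal X$ has $D$ points and $\sigma$ is $r$-null, then $\|\sigma^{(n)}\|\le C\|\sigma\|\,u_n(cr)$, where $c\le1$ and $C$ depend only on $D$.*

*Proof.* If $n<r$, then $\sigma^{(n)}=0$. Let $n\ge r$. Take $|g|\le1$ on $\mathcal X^n$, and put $F(P)=\int g\,dP^{\otimes n}$ and $f(v)=F(v^2)$. Averaging an approximant of $f$ of degree $m=2r-1$ over sign changes gives a polynomial of degree less than $r$ on the simplex. Hence $|\int g\,d\sigma^{(n)}|\le\|\sigma\|E_m(f)$.

The function $\mathcal Lf$ has mean zero, so it is within $2E_m(\mathcal Lf)$ of a mean-zero polynomial of degree at most $m$. That polynomial equals $\mathcal Lq$ for some $q$ of degree at most $m$. Applying (S2) to $f-q$ gives $E_m(f)\le2C_Dm^{-2}E_m(\mathcal Lf)$. Iterating,

$$E_m(f)\le(2C_D/r^2)^l\,\|\mathcal L^lf\|_\infty\qquad(l\ge1).$$

The operator $\mathcal L$ is the sum of the squared generators of rotations in the $\binom D2$ coordinate planes. Thus $\mathcal L^lf(v)$ is a sum of $\binom D2^l$ derivatives $\partial_{\theta_1}\cdots\partial_{\theta_{2l}}f(w)$ at $\theta=0$, where $w=R_1(\theta_1)\cdots R_{2l}(\theta_{2l})v$ and the $R_i$ are planar rotations.

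Take complex $|\theta_i|\le(nl)^{-1/2}$ and put $s=2\sqrt{l/n}$. Then $\sum w_x^2=1$ and $\|w-v\|\le e^s-1$, so

$$\|w\|^2=1+2\|\operatorname{Im}w\|^2\le1+2(e^s-1)^2\le e^{6s^2}.$$

It follows that $|f(w)|\le\|w\|^{2n}\le e^{24l}$. Cauchy's estimate bounds each derivative by $(e^{24}nl)^l$. Hence $E_m(f)\le(C_1nl/r^2)^l$, where $C_1$ depends only on $D$.

Choose $l=\lfloor r^2/(eC_1n)\rfloor$, using $E_m(f)\le1$ if $l=0$. This gives $E_m(f)\le\exp\{1-r^2/(eC_1n)\}$. Take the supremum over $g$. ∎

The third lemma shows that the moment gap controls approximation of the whole feature map. Under (R), the MMD and HSIC depend on $\Phi$ only through the distances (1), so we may choose any feature map with those distances.

**Lemma 3 (Approximation at the moment gap).** *Under (F) or (R), there are an integer constant $A$ and polynomials $\Phi_r$ of degree at most $A(r-1)$ such that, for all $P$, all $1\le r\le s$ and all $n\ge As$,*

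$$\|\Phi(P)-\Phi_r(P)\|\le C\Delta_0(r),\tag{6}$$

$$\mathbb E_P\|U_n(\Phi_{s+1}-\Phi_r)\|^2\le C\Delta_0(r)^2e^{6A^2s^2/n}.\tag{7}$$

*Moreover, $\Delta(r)\le C\Delta_0(\lceil r/A\rceil)$ and $\Delta(r)\to0$.*

*Proof.* The bound on $\Delta(r)$ follows from (6), because $\Phi_{\lceil r/A\rceil}$ has degree less than $r$.

**Case (F).** Take $A=2$, and let $\Phi_1$ be any fixed value of $\Phi$. For $r\ge2$, apply $V_{2(r-1)}$ to $v\mapsto\Phi(v^2)$. The result is even in each coordinate, so it defines a polynomial $\Phi_r$ of degree at most $2(r-1)$.

By (S1), $\Phi(P)-\Phi_r(P)=\int\Phi\,d\sigma$ for an $r$-null $\sigma$ with $\|\sigma\|\le1+C_D$. Thus (3) gives (6), and Lemma 1(i) gives (7). Finally, $\Delta(r)\to0$ because the Bernstein polynomials of the continuous map $\Phi$ converge uniformly.

**Case (R), step 1: a feature map.** Let $G$ be the Gaussian process with covariance $k$. Let $W=(\max G-\min G)/2$ and $Y=(G(x_+)-G(x_-))/2$. Then $Y$ is a nondegenerate centred Gaussian variable and $W\ge|Y|$. Define

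$$g=\frac{G-(\max G+\min G)/2}{W}\in[-1,1],\qquad \Phi(P)(t,G)=\exp\Big(itW\!\int g\,dP\Big)-1 .$$

We view $\Phi(P)$ in $L^2(\Lambda\otimes\Pr)$, regarded as a real Hilbert space. Since $\int G\,d(P-Q)$ is centred Gaussian with variance $\|\mu_P-\mu_Q\|^2$, this map satisfies (1).

Let $\Gamma$ be the image of $\Lambda\otimes\Pr$ under $(t,G)\mapsto t|Y|$, and put

$$\tau(r)=\int\min\{1,\omega/(80r)\}^{2r}\,d\Gamma(\omega).$$

By dominated convergence, $\tau(r)\to0$.

**Step 2: $\tau(r)\le33\Delta_0(r)^2$.** Identify $y\in[-1,1]$ with the distribution $\frac{1+y}2\delta_{x_+}+\frac{1-y}2\delta_{x_-}$. For a signed measure $\sigma$ on $[-1,1]$ of mass zero, with Fourier transform $\hat\sigma$,

$$\Big\|\int\Phi\,d\sigma\Big\|^2=\int|\hat\sigma(\omega)|^2\,d\Gamma(\omega).$$

For low frequencies, take the $r$-fold convolution of $(\delta_h-\delta_{-h})/2$ with $h=1/(40r)$. It is $r$-null and has norm $1$. Its transform has modulus $|\sin h\omega|^r\ge(\omega/(80r))^r$ for $0\le\omega\le40r$. By (3), this range contributes at most $\Delta_0(r)^2/4$ to $\tau(r)$.

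For high frequencies, let $\mathsf F_m(\theta)=\sum_{|l|<m}(1-|l|/m)e^{il\theta}$ be the Fejér kernel, and let $\mathsf V=2\mathsf F_{2r}-\mathsf F_r$. Then $\mathsf V$ reproduces trigonometric polynomials of degree at most $r$, and it satisfies $|\mathsf V|\le5r$ and $\int|\mathsf V|\,d\theta/2\pi\le3$. Let $\sigma$ be $\delta_0$ minus the image of $\mathsf V\,d\theta/2\pi$ under the sine function. It is $r$-null with $\|\sigma\|\le4$, and so is its image under $y\mapsto by$ for $0<b\le1$.

Consider

$$\phi(y)=\int_{-1}^1(1-|b|)e^{ib\omega y}\,db=\Big(\frac{\sin(\omega y/2)}{\omega y/2}\Big)^2 .$$

On $[0,\pi/2]$ we have $\phi(\sin\theta)\le\min\{1,\pi^2/(\omega\theta)^2\}$, so $\int\phi(\sin\theta)\,d\theta/2\pi\le4/\omega$. For $\omega\ge40r$, this gives $\int\phi\,d\sigma\ge1-20r/\omega\ge1/2$. By Jensen's inequality, $\int_0^1|\hat\sigma(b\omega)|^2db\ge1/8$. Integrate against $\Gamma$ and apply (3) to each rescaled measure. We obtain $\Gamma[40r,\infty)\le32\Delta_0(r)^2$, which completes the step.

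**Step 3: the approximants.** By Fernique's theorem, $\Pr(W>x)\le Ce^{-cx^2}$. Hence there is a constant $C_0\ge1$ such that $\Pr(W>x)\le C\Pr(C_0|Y|>x)$ for all $x\ge0$. Take an integer $A\ge160eC_0$.

Put $d=A(r-1)$ and $\Omega=tW$. If $e\Omega\le d+1$, let $q_r(y)=\sum_{l=1}^d(i\Omega y)^l/l!$. Otherwise let $q_r=0$. Define $\Phi_r(P)(t,G)=q_r(\int g\,dP)$. Taylor's theorem gives

$$\sup_{|y|\le1}|e^{i\Omega y}-1-q_r(y)|\le\epsilon_r:=2\min\{1,e\Omega/(d+1)\}^{d+1}.$$

For $r\ge2$ we have $d+1\ge Ar/2\ge r$, so $\epsilon_r\le2\min\{1,tW/(80C_0r)\}^r$. For $r=1$ this holds up to a constant factor. The bound is nondecreasing in $W$, so the tail comparison yields

$$\sup_P\|\Phi(P)-\Phi_r(P)\|^2\le\int\mathbb E\,\epsilon_r^2\,d\Lambda\le C\tau(r).$$

Together with step 2, this proves (6) and

$$\tau(r)/33\le\Delta(r)^2\le C\tau(\lceil r/A\rceil).\tag{8}$$

In particular, $\Delta(r)\to0$. For each $(t,G)$, the polynomial $q_{s+1}-q_r$ has degree at most $As$ and is bounded by $\epsilon_r+\epsilon_{s+1}$ on $[-1,1]$. Apply Lemma 1(ii) and integrate over $(t,G)$ to obtain (7). ∎

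### A.3 Proof of Theorem 1

**Upper bound.** Consider the sample with profile $\mathbf n$. Its blocks partition an interval $\{1,\dots,R\}$, possibly empty, and $\mathcal N_{\mathbf n}(4Ar)<1$ for $r>R$. The weights in each block sum to one, so $\mathbb E\hat\mu=\int\Phi_{R+1}\,d\mathcal M$. By (6), the bias is at most $C\Delta(R+1)$.

Write $u_{ij}=u_{n_i}(4As_j)$. When $u_{ij}>0$, inequality (7) applies and its exponential factor is at most $u_{ij}^{-1/2}$. By Minkowski's inequality,

$$(\mathbb E\|\Psi_i\|^2)^{1/2}\le C\sum_j\Delta(r_j)\,2^{-j}u_{ij}^{3/4}.$$

For $j\le l$, the bound $u_{il}\le1$ and Hölder's inequality give

$$\sum_iu_{ij}^{3/4}u_{il}^{3/4}\le\Big(\sum_iu_{ij}\Big)^{3/4}\Big(\sum_iu_{il}\Big)^{1/4}\le2\cdot2^{(j+l)/2-(l-j)/4}.$$

With $a_j=\Delta(r_j)2^{-j/2}$, it follows that

$$\sum_i\mathbb E\|\Psi_i\|^2\le C\sum_{j,l}a_ja_l2^{-|j-l|/4}\le C\sum_ja_j^2.$$

Put $\lambda_r=\Delta(r)^2-\Delta(r+1)^2$, so that $\Delta(s)^2=\sum_{r\ge s}\lambda_r$. If $r_j\le r$, then $j\ge0$ and $2^{j+1}>\mathcal N_{\mathbf n}(4Ar)$. Hence

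$$\sum_ja_j^2=\sum_r\lambda_r\sum_{j:r_j\le r}2^{-j}\le6\sum_r\frac{\lambda_r}{1+\mathcal N_{\mathbf n}(4Ar)}\le6\bar\rho_{4A}^{\,2}.$$

Also $\Delta(R+1)^2=\sum_{r>R}\lambda_r\le2\bar\rho_{4A}^{\,2}$. Since the $\Psi_i$ are independent,

$$\sum_i\mathbb E\|\Psi_i\|^2\le C\bar\rho_{4A}^{\,2},\qquad\mathbb E\|\hat\mu-\mu_{\mathcal M}\|^2\le C\bar\rho_{4A}^{\,2}.\tag{9}$$

The same holds for the second sample. By Markov's inequality, $\|\hat\mu-\hat\mu'\|$ is within $C'\bar\rho_{4A}$ of the MMD with probability at least $1-\alpha$. Rejecting above $C'\bar\rho_{4A}$ therefore has level at most $\alpha$, and power at least $1-\alpha$ whenever the MMD exceeds $2C'\bar\rho_{4A}$.

**Comparison of $\bar\rho$ and $\rho$.** Put $v_r=1/(1+\mathcal N(ar))$ and $v_0=0$. This sequence increases to $1$, and $v_1\ge1/(1+\min(N,M))$. Summation by parts gives

$$\bar\rho_a^{\,2}=\sum_r\Delta(r)^2(v_r-v_{r-1})\le\rho_a^2\sum_r\frac{v_r-v_{r-1}}{v_r}\le\rho_a^2\{1+\log(1/v_1)\}.$$

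**Lower bound.** Fix $r$ with $\Delta(r)>0$. By Lemma 3, there is a $\lceil r/A\rceil$-null measure $\sigma$, carried by distributions on $\mathcal X_0$, with $\|\sigma\|=1$ and $\|\int\Phi\,d\sigma\|\ge c\Delta(r)$. Applying Lemma 2 on $\mathcal X_0$ gives a constant $c_1$ such that

$$\Big\|\int\Phi\,d\sigma\Big\|\ge c\Delta(r),\qquad\|\sigma^{(n)}\|\le Cu_n(c_1r)\quad\text{for all }n.\tag{10}$$

For $0<b\le1$, both $\mathcal M_0=|\sigma|$ and $\mathcal M_1=|\sigma|+b\sigma$ are probability measures. Their MMD is at least $cb\Delta(r)$. Since $|\sigma^{(n)}|\le\mathcal M_0^{(n)}$,

$$\chi^2\big(\mathcal M_1^{(n)},\mathcal M_0^{(n)}\big)=b^2\sum_{S\in\mathcal X_0^n}\frac{\sigma^{(n)}(S)^2}{\mathcal M_0^{(n)}(S)}\le b^2\|\sigma^{(n)}\|\le Cb^2u_n(c_1r).\tag{11}$$

Under the null, draw both samples from $\mathcal M_0$. Under the alternative, use $\mathcal M_1$ for the sample with the smaller effective number of sets at $c_1r$. The Kullback–Leibler divergence between the two laws of the data is at most $Cb^2\mathcal N(c_1r)$.

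Take $b=c_2/\sqrt{1+\mathcal N(c_1r)}$ with $c_2$ small. By Pinsker's inequality, the total variation distance is below $1-2\alpha$, so no test has both errors at most $\alpha$. Thus $\varepsilon^*\ge cb\Delta(r)$. Take the supremum over $r$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** For $r,s$ with $\Delta_K(r)\Delta_L(s)>0$, choose $\sigma$ and $\sigma'$ satisfying (10) for $(K,r)$ and $(L,s)$. Put

$$\mathcal M_0=|\sigma|\otimes|\sigma'|,\qquad\mathcal M_1=\mathcal M_0+b\,\sigma\otimes\sigma'\qquad(0<b\le1).$$

These probability measures have the same marginals, and $\mathcal M_0$ satisfies the null. Under $\mathcal M_1$, the cross-covariance is $b\int\Phi\,d\sigma\otimes\int\Phi'\,d\sigma'$. Its norm is at least $cb\Delta_K(r)\Delta_L(s)$.

As in (11), the $i$-th pair of sets contributes a $\chi^2$ divergence of at most

$$b^2\|\sigma^{(n_i)}\|\,\|\sigma'^{(m_i)}\|\le Cb^2u_{n_i}(c_1r)\,u_{m_i}(c_1s).$$

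Conclude as in Theorem 1.

**Upper bound.** We may assume that $\Delta_K(1)\Delta_L(1)>0$. Let $A$ be the larger of the two constants from Lemma 3. Put $J=\lceil\log_2(1+N)\rceil$ and $\rho=\rho^{\rm ind}_{4A}$.

Here we form blocks from the moment gap. For $0\le j<J$, let

$$\{r_j,\dots,s_j\}=\{r:2^{-j-1}<\Delta_K(r)/\Delta_K(1)\le2^{-j}\},$$

discarding empty blocks. Put $F_j=\Phi_{s_j+1}-\Phi_{r_j}$ and $\delta_j=\Delta_K(s_j)$, so that $\Delta_K(r_j)\le2\delta_j$. Define $s'_l,F'_l,\delta'_l$ in the same way for $L$.

By (6), $\Phi-\Phi_1$ has norm at most $C\Delta_K(1)$ and differs from $\sum_jF_j$ by at most $C2^{-J}\Delta_K(1)$. The same holds for $L$. Hence

$$\Big\|\mathrm{Cov}(\Phi,\Phi')-\sum_{j,l}\mathrm{Cov}(F_j,F'_l)\Big\|\le C\,\frac{\Delta_K(1)\Delta_L(1)}{1+N}\le C\rho .$$

Fix $(j,l)$. Put $v_i=u_{n_i}(4As_j)\,u_{m_i}(4As'_l)$ and $V=\sum_iv_i$. If $V<1$, estimate $\mathrm{Cov}(F_j,F'_l)$ by zero. The error is at most $C\delta_j\delta'_l\le C\rho$.

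If $V\ge1$, let $X_i=U_{n_i}F_j$ and $X'_i=U_{m_i}F'_l$ for each $i$ with $v_i>0$. By (7) and conditional independence, the second moments of $X_i$, $X'_i$ and $X_i\otimes X'_i$ are at most $C/v_i$ times $\delta_j^2$, $\delta_l'^2$ and $\delta_j^2\delta_l'^2$, respectively. Their averages with weights $v_i/V$ are therefore unbiased, with variances at most $C/V$ times the same quantities.

Estimate the covariance by the third average minus the tensor product of the first two. The means of the first two have norms at most $C\delta_j$ and $C\delta'_l$. By the Cauchy–Schwarz inequality, the expected norm of the error is at most $C\delta_j\delta'_l(V^{-1/2}+V^{-1})\le C\rho$.

Summing over at most $J^2$ pairs gives an estimator of $\mathrm{Cov}(\Phi,\Phi')$ with expected error at most $CJ^2\rho$. Threshold its norm and apply Markov's inequality. ∎

### A.5 Proof of Proposition 2

Under the null, the vectors $\Psi_i-\Psi'_i$ are independent and symmetric. So $T_0,T_1,\dots$ are exchangeable, and $T_0$ is strictly largest with probability at most $1/(1+\lceil1/\alpha\rceil)\le\alpha$.

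Under any hypothesis, (9) gives $\mathbb E\max_{b\ge1}T_b^2\le C\bar\rho_{4A}^{\,2}$ and $\mathbb E(T_0-\mathrm{MMD})^2\le C\bar\rho_{4A}^{\,2}$. Markov's inequality gives the power. ∎

## B Particular kernels and profiles

**Proof of Proposition 3.** We have $\Gamma(x,\infty)=\mathbb E\,\Lambda(x/|Y|,\infty)$, and $\Lambda(t,\infty)\lesssim t^{-2}$ for $t\le1$. Since $Y$ is Gaussian, either assumed tail bound passes from $\Lambda$ to $\Gamma$ on $x\ge1$.

Under the upper bound, for $r\ge\nu+1$,

$$\tau(r)\le\int\min\{1,\omega/(80r)\}^{2\nu+2}\,d\Gamma\lesssim r^{-2\nu}.$$

Under the lower bound, $\tau(r)\ge\Gamma(80r,\infty)\gtrsim r^{-2\nu}$. Now apply (8). ∎

For the Matérn kernel, $t^{-2}$ has a gamma law of shape $\nu$ under $\Lambda$. For the inverse multiquadric kernel, $t^2$ has a gamma law. For the energy distance, $d\Lambda\propto t^{-2}dt$, and for the Gaussian kernel $\Lambda$ is a point mass.

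The Bhattacharyya kernel has $\Phi(P)=(\sqrt{p_x})_x$. By Bernstein's theorem on $|x|$, the best error in approximating $\sqrt p$ on $[0,1]$ in degree less than $r$ has order $1/r$. Approximating each coordinate gives $\Delta(r)\lesssim1/r$. Hahn–Banach duality on an edge of the simplex gives the reverse bound.

**Proof of Corollary 1.** Let $c,C$ be the constants of Theorem 1, and put $H=\sqrt{n\min(n,\log N)}$. For the lower bound, take $r=1$ and $r=\lceil2H/c\rceil$. The second choice has $\mathcal N(cr)\le1$.

For the upper bound, split the sum $\bar\rho_C^{\,2}$ into three ranges.

- If $Cr\le\sqrt n$, then $\mathcal N(Cr)\ge N/e$. These terms contribute $O(1/N)$.
- If $\sqrt n<Cr\le H/2$, then $\mathcal N(Cr)\ge N^{3/4}$. These terms contribute $O(n^{-\nu}N^{-3/4})=O(H^{-2\nu})$.
- The terms with $Cr>H/2$ contribute $O(H^{-2\nu})$. ∎

**Proof of Corollary 2.** Since $n_i\le2(N/i)^{1/\beta}$,

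$$\mathcal N(x)\le N\int_0^\infty e^{-x^2y^{1/\beta}/2}\,dy\lesssim Nx^{-2\beta}.$$

For $x\ge1$, counting the sets with $n_i\ge x^2$ gives $\mathcal N(x)\ge\lfloor Nx^{-2\beta}\rfloor/e$. So, for each fixed $a$,

$$1+\mathcal N(ar)\asymp1+Nr^{-2\beta}.\tag{12}$$

The lower bound follows from $r=1$ and $r=\lceil N^{1/(2\beta)}\rceil$. For the upper bound,

$$\bar\rho_C^{\,2}\lesssim\sum_{j\ge0}4^{-\nu j}\min(1,4^{\beta j}/N)\lesssim N^{-\min(1,\nu/\beta)}\qquad(\nu\ne\beta).$$

For Gaussian and inverse multiquadric kernels, use this upper bound with any $\nu>\beta$, and the lower bound with $r=1$. ∎

**Proof of Corollary 3.** Since $u_n(x)\le n/x^2$, every admissible profile has $\mathcal N(x)\le B/x^2$. Taking $r=1$ and $r=\lceil\sqrt B\rceil$ gives the lower bound.

To attain it, use Corollary 2 with $\beta$ strictly between $1$ and $\nu$. The total size has order $N$ if $\beta>1$ and order $N^{1/\beta}$ if $\beta<1$. The claim for equal sizes follows by minimizing the rate in Corollary 1 subject to $Nn\le B$. ∎

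**Proof of Proposition 1.** Write a distribution on two points as $p=(1+\cos\theta)/2$, with $\theta\in[0,\pi]$. Take the scalar feature map $\Phi=\sum_{j\ge0}2^{-j}\cos(2^j\theta)$. Its $j$-th term has degree $2^j$ in $p$, so $\Delta(r)\le4/r$. By (12) with $\beta=1$, we have $\rho_a\asymp N^{-1/2}$. Theorem 1 then gives $\varepsilon^*\lesssim\sqrt{(\log N)/N}$.

For the lower bound, let $N\ge4$, $J=\lfloor\frac12\log_2N\rfloor$ and $b=c_3/\sqrt{NJ}$ with $c_3\le1$. Let $\mathcal M_0$ be uniform in $\theta$, and put

$$\sigma_j=\cos(2^j\theta)\,\mathcal M_0,\qquad\mathcal M_1=\mathcal M_0+b\sum_{j<J}2^j\sigma_j .$$

Then $\mathcal M_1$ is a probability measure and $\mathrm{MMD}(\mathcal M_0,\mathcal M_1)=bJ/2$. Each $\sigma_j$ is $2^j$-null and satisfies $|\sigma_j|\le\mathcal M_0$. The argument for (11), Lemma 2 and the triangle inequality give

$$\chi^2\big(\mathcal M_1^{(n)},\mathcal M_0^{(n)}\big)^{1/2}\le Cb\sum_j2^je^{-c^24^j/(2n)}\le Cb\sqrt n .$$

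The total Kullback–Leibler divergence is at most $Cb^2\sum_in_i\le Cc_3^2$. For small $c_3$, no test has both errors at most $\alpha$. Hence $\varepsilon^*\ge bJ/2\asymp\sqrt{(\log N)/N}$. ∎

**Proof of Proposition 4.** Put $\delta=\|\Phi(\delta_{x_+})-\Phi(\delta_{x_-})\|>0$. Under the null, let each latent distribution be $\delta_{x_+}$ or $\delta_{x_-}$ with equal probability. Empirical and latent distributions then coincide. The square root of the statistic is $\delta|\sum_iw_i(\xi_i-\xi'_i)|$, where the $\xi_i,\xi'_i$ are independent fair Bernoulli variables.

We have $w_1\asymp N^{1/\beta-1}$. Also $w_i/w_1\to i^{-1/\beta}$ and $w_i/w_1\le2i^{-1/\beta}$, which is square summable. Therefore $w_1^{-1}\sum_iw_i(\xi_i-\xi'_i)$ converges in $L^2$ to $\sum_ii^{-1/\beta}(\xi_i-\xi'_i)$. By Lévy's criterion this limit has no atoms, since the product of the largest atoms of its terms is zero.

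Under the alternative, raise the probability of $\delta_{x_+}$ in the first sample by $\varepsilon_N/\delta$. The MMD is then $\varepsilon_N$. Under a monotone coupling, the weighted sum changes by $\varepsilon_N/\delta=o(w_1)$ in $L^1$. So the normalized statistic has the same continuous limit law under both hypotheses. By Pólya's theorem, the two rejection probabilities differ by $o(1)$, uniformly over thresholds. ∎
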